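# Gradient Descent with Reused Batches: Separation and Collapse through Local Data Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether gradient descent can learn more by reusing a batch than by drawing a fresh batch at every step, when the differentiable model is arbitrary. We work in the framework of Abbe, Kamath, Malach, Sandon and Srebro, with input dimension $n$, batch size $b$ and gradient precision $\rho$. Their analysis leaves open the range of $b$ between $1/\rho$ and $(\log n)/\rho^2$. Throughout this range, up to a polylogarithmic factor at its lower end, we give a problem that three steps on one batch solve, and on which one-pass SGD fails for every model of polynomial size. We then show that the gain stops at the second use. For distributions without heavy atoms, two steps per batch, full-batch descent and arbitrary reuse schedules learn the same problems, up to polynomial changes in resources. Both results are unconditional, and both rest on unbiased local perturbations that are small enough to hide in the rounding error.

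## 1 Introduction

Learning systems are usually trained by visiting the same examples many times, while much of the theory studies one-pass stochastic gradient descent (SGD). Fresh data might seem at least as useful as old data. Several recent works show otherwise for particular networks. Repeating a batch lets two-layer networks overcome limits that hold for their one-pass training [3, 7, 16], and full-batch descent needs fewer samples than one-pass SGD in a single-index model [14]. These gains are at most polynomial, and they concern a fixed model and loss. Related gains are available in one pass by changing the loss [11]. This leaves the question of whether reuse has an advantage that no choice of model can replace.

Abbe et al. [1], following [2], introduced a framework in which the model is arbitrary and gradients are clipped and rounded to precision $\rho$. They showed that one-pass SGD is as powerful as PAC learning when $b\rho<1/8$. It is no more powerful than statistical query (SQ) learning [13] when $b\rho^2=\omega(\log n)$. They proved analogous results for full-batch descent at fine and at coarse precision, and left the intermediate range unresolved. To our knowledge, the relative power of fresh and reused batches in this range was unknown.

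In this paper, we approach the question through an idea of Li and Honorio [17]. They perturb each example locally while preserving the expectation of a sufficient statistic. The empirical statistic then moves very little in the $\ell_\infty$ norm, although the original data become irrecoverable. We take the gradient as the statistic. If a perturbation moves each coordinate of the batch gradient by at most $\rho/4$, then training on the perturbed data is a valid rounded run on the original data. The power of a schedule therefore depends on which perturbations it can detect.

**Contributions.**

- First, for $(\log n)^7/\rho\le b\le O(\log n)/\rho^2$, we construct a problem that three full-batch steps learn with a polynomial-time computable model. One-pass SGD with the same $b$ and $\rho$ needs superpolynomially many steps or parameters, and $\exp(n^{\Omega(1)})$ of them when $b\rho=n^{\Omega(1)}$ (Corollary 2). Thus, ***no choice of model replaces reuse.***
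- Second, we give an unbiased perturbation that remains valid under any amount of reuse (Theorem 3).
- Third, we use it to simulate every schedule with two steps per batch, and also with a single batch (Theorem 4). Thus, ***the hierarchy of reuse has exactly two levels*** (Corollary 3).

## 2 Preliminaries

We first define the learning methods and our assumptions. We then state the perturbation and simulation theorems. All proofs are in Appendix A.

### 2.1 Gradient Methods and Schedules

Examples $z=(x,y)$ lie in $\mathcal Z=\{0,1\}^n\times\{0,1\}$. Logarithms are natural, and $\kappa=\log|\mathcal Z|$. We write $\langle P,\Phi\rangle=\mathbb E_{z\sim P}\Phi(z)$ and $\mathcal L_P(h)=\frac12\mathbb E_P(h(x)-y)^2$. A sample $S$ has empirical distribution $\widehat P_S$ and empirical loss $\mathcal L_S$. Every precision is the reciprocal of a power of two.

**Definition 1 (Gradient method, after [1]).** A method $\mathcal A$ consists of a differentiable model $f_{\mathbf w}$ with $p$ parameters, an initialization using $r$ random bits, a step size, and a fixed *schedule* $I_1,\dots,I_T\subseteq[m]$ with $|I_t|=b$ and $m\le Tb$. A pool $Z_1,\dots,Z_m$ is drawn i.i.d. from $\mathcal D$.

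Let $\Phi_t(z)$ be the gradient of the loss on $z$ at the current parameters, clipped entrywise to $[-1,1]$. Step $t$ descends along any $g_t\in\rho\mathbb Z^p$ such that
$$\Big\|g_t-\frac1b\sum_{i\in I_t}\Phi_t(Z_i)\Big\|_\infty\le\frac{3\rho}4 .\tag{1}$$
Such a run is *valid*. The error $\operatorname{err}(\mathcal A,\mathcal D)$ is the expectation, over the pool and the initialization, of the largest final loss $\mathcal L_{\mathcal D}$ of a valid run.

As in [1], any $g_t\in(\rho\mathbb Z\cap[-1,1])^p$ is allowed if the model is not differentiable at an example of the batch. We set $\Phi_t(z)=0$ at such examples.

A schedule is *one-pass* if its batches are disjoint. It is *two-step* if a fresh batch is drawn after every second step, and *full-batch* if all batches are equal. The first and last are the methods bSGD and fbGD of [1].

**Definition 2 (Learnability).** A problem is a sequence $(\mathcal P_n)$ of sets of distributions. Fix a batch rule $b(n,\rho)$. The problem is in $\mathsf{GD}_{\rm any}$ if, for every inverse polynomial $\alpha$ and all large $n$, some method with batch size $b(n,\rho)$ and polynomially bounded $T,p,r,1/\rho$ has error at most $\alpha$ on all of $\mathcal P_n$. Restricting to one-pass, two-step and full-batch schedules gives $\mathsf{GD}_1$, $\mathsf{GD}_2$ and $\mathsf{GD}_{\rm full}$. Allowing any learner with polynomially many examples gives $\mathsf{PAC}$.

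Truncating predictions to $[0,1]$ does not increase the loss, and places it in $[0,1/2]$. Given $\mathcal A$, let $\mathcal H$ be the set of truncated predictors reached from any initialization by any sequence $g_t\in(\rho\mathbb Z\cap[-1,1])^p$. Then $\log|\mathcal H|\le r+Tp\log(3/\rho)$.

### 2.2 Assumptions

Our first assumption parameterizes the intermediate range.

**Assumption 1 (Intermediate batches).** For some $\eta_n$ with $1/\operatorname{poly}(n)\le\eta_n\le1$,
$$b(n,\rho)=\big\lceil(1/\rho+\eta_n/\rho^2)\log n\big\rceil .$$

Our second assumption says that independent examples almost never coincide. It holds, for instance, if inputs contain $\omega(\log n)$ uniformly random bits.

**Assumption 2 (Diffuse data).** $\sup_{\mathcal D\in\mathcal P_n}\max_z\mathcal D(z)=n^{-\omega(1)}$.

### 2.3 Recovered and Perturbed Data

A *query algorithm* with tolerance $\tau$ follows a schedule. At each step it chooses functions $\mathcal Z\to[-1,1]$, and receives their means on the current batch up to adversarial error $\tau$. The next lemma adapts the simulation of batch queries in [1], spending one gradient step on each step of queries.

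**Lemma 1.** A query algorithm with $T$ steps, $d$ functions per step, $r$ random bits and tolerance $7\rho$ can be implemented by a gradient method with the same schedule, precision $\rho$ and $r+O(Td/\rho)$ parameters. The model is smooth. It and its gradient are polynomial-time computable if the algorithm is.

One step is enough to recover most of a batch. This is a version of the reconstruction attack of Dinur and Nissim [8].

**Lemma 2.** There is an absolute constant $C$ with the following property. For every power of two $L$, there are a randomized step with $2^L\operatorname{poly}(n,b,L,1/\delta)$ queries and a decoder running in time polynomial in that number. For every batch $S$ of $b$ distinct examples, with probability at least $1-\delta$, all answers of tolerance $\tau$ are decoded to a set $\Lambda$ of $b$ examples with
$$|S\setminus\Lambda|\le C(L+b^2\tau^2/L).$$

Next we give a condition under which a run can be made independent of the data distribution, for any schedule.

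**Definition 3 (Pinned distribution).** A random distribution $P$ with finitely many possible values and mean $\bar P$ is *$\varepsilon$-pinned* if $\mathbb E|\langle P-\bar P,\Psi\rangle|\le\varepsilon$ for every $\Psi:\mathcal Z\to[-1,1]$.

For a method $\mathcal A$ and $\delta\in(0,1)$, define
$$\gamma=\frac{\delta}{3Tp},\qquad\lambda=\frac{128\log(1/\gamma)}{b\rho},\qquad\eta=\frac{\rho e^{-2\lambda}}{256\lambda},\qquad\varepsilon=\frac{\gamma\rho}{64}.\tag{2}$$
When $b\rho\ge\log(1/\gamma)$, the rate $\eta$ has order $b\rho^2/\log(1/\gamma)$.

**Theorem 3 (Unbiased perturbation under reuse).** Let $\mathcal A$ have any schedule. Fix a nonempty $\Lambda\subseteq\mathcal Z$. Let $P$ be $\varepsilon$-pinned, and suppose that always
$$P(\Lambda)\ge1-\eta,\qquad P(z)\le1/|\Lambda|\quad\text{for all }z\in\Lambda.\tag{3}$$
Draw the pool from $P^m$, and the initialization independently. These can be coupled with a random $h\in\mathcal H$ that is independent of $P$ and, with probability at least $1-\delta$, is the truncated output of a valid run.

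The difficulty is that reuse makes the gradient depend on the perturbed batch. A union bound over all such gradients would be too large. We use the contraction principle to remove this dependence.

### 2.4 Two Steps per Batch Suffice

**Theorem 4 (Simulation of arbitrary reuse).** Let $\mathcal A$ have any schedule, let $\delta\le1/10$, and take $\eta$ from (2). There is $B_0=\operatorname{poly}(n,T,p,r,b,1/\rho,1/\delta)$ for which the following holds. Suppose that $B\ge B_0$, $\rho'\le1/B_0$, and a power of two $L$ satisfies
$$C(L/B+49B\rho'^2/L)\le\eta .\tag{4}$$
Let $\mathcal P$ be any set of distributions on which $\mathcal A$ has error at most $\alpha$, and whose atoms are at most a suitable $1/\operatorname{poly}(B,1/\rho')$.

Then both a two-step method and a full-batch method achieve error at most $\alpha+10\delta$ on $\mathcal P$. They have batch size $B$, precision $\rho'$, and $2^L\operatorname{poly}(B,1/\rho',L)$ steps, parameters and random bits.

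The two-step learner first recovers a list from its batch, and then checks the list against that same batch. Either some check gives information about $\mathcal D$, or Theorem 3 supplies a predictor to test. There is no restriction on the size of $\mathcal P$.

**Corollary 1.** Under Assumption 1, the classes $\mathsf{GD}_2$, $\mathsf{GD}_{\rm full}$ and $\mathsf{GD}_{\rm any}$ contain the same problems satisfying Assumption 2.

## 3 Examples

Two realizable problems locate the common class of Corollary 1. Table 1 summarizes them.

| Problem | One-pass | Two-step | Full-batch | Any schedule | PAC |
|---|---|---|---|---|---|
| Marked regions (Section 3.1) | no | yes | yes | yes | yes |
| Rare parity (Section 3.2) | no | no | no | no | yes |

*Table 1: Learnability under Assumption 1.*

### 3.1 Marked Regions

We store a secret twice: in the contents of some rare examples, and in their locations. Rounding can conceal the contents. A second look at the batch then shows where examples were concealed.

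Let $\beta\in(0,1/2]$, and let $q$ be a power of two with $\omega(\log n)\le q\le\sqrt n$. Put
$$Q=8q^2,\qquad N=Q^2q=64q^5,\qquad\ell=q\log_2Q,\qquad\mu=\beta/q .$$
The secret is $\theta=(s,s_0)\in\mathbb F_{2^\ell}^2$. We also read the bits of $s$ as the coefficients of a polynomial $s(\cdot)$ of degree less than $q$ over $\mathbb F_Q$.

Fix an $\mathbb F_2$-linear surjection $\operatorname{pr}:\mathbb F_Q\to\mathbb F_q$. There are $N$ *regions* $(i,u,v)\in\mathbb F_Q^2\times\mathbb F_q$. A region is *marked* if $v=\operatorname{pr}(u\,s(i))$, so a fraction $1/q$ of the regions is marked. This is a concatenated code of the kind used in [20].

An input is $x=(\text{tag},a,c)$ with $a,c\in\mathbb F_{2^\ell}$, padded to $n$ bits. Under $\mathcal D_\theta$:

- The tag is each region with probability $\beta/N$, *target* with probability $\mu$, and *background* otherwise.
- The element $a$ is uniform. In a marked region $c=sa+s_0$. Otherwise $c$ is uniform and independent.
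- On the target, $y$ is the inner product modulo 2 of the bits of $s$ and $a$. Elsewhere $y=0$.

All atoms are at most $2^{-\ell}$, so Assumption 2 holds.

**Theorem 5.** Let $b$ and $1/\rho$ be polynomially bounded, with
$$84N\rho\le\beta,\qquad b\rho=\omega(\log n),\qquad b\rho^2=O(\beta\log n).$$
For every inverse polynomial $\alpha$ and all large $n$, a polynomial-time computable model reaches error $\alpha$ on every $\mathcal D_\theta$ in three steps. This holds for both the full-batch and the two-step schedule.

**Data Irrecoverability.** With fresh batches, a local perturbation removes the secret from the entire run. Unlike in (3), the true distribution is not dominated by the perturbed one, and this is what a second step detects.

**Theorem 6.** For every one-pass method there is a $\theta$ with
$$\operatorname{err}(\mathcal A,\mathcal D_\theta)\ge\frac\mu9-Tp\left[\exp\Big(-\frac{b\rho}{64}\log\Big(1+\frac{\rho}{16\mu}\Big)\Big)+\frac{4\cdot2^{-\ell/2}}\rho\right].$$

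**Corollary 2 (Separation at equal batch size and precision).** Let $b(n)$ and $1/\rho(n)$ be polynomially bounded, with $(\log n)^7/\rho\le b\le O(\log n)/\rho^2$. There is a marked-regions problem with
$$q=\Theta\big(\min\{\sqrt n,(b\rho/\log n)^{1/5}\}\big)$$
that three full-batch steps learn to any inverse polynomial error. For large $n$, every one-pass method with the same $b,\rho$ and with $Tp\le2^q$ has worst-case error at least $\mu/10\ge\rho$.

### 3.2 Rare Parity

Let $x=(\text{tag},a)$ with $a$ uniform in $\{0,1\}^{n-1}$. The tag is 1 with probability $\eta_n/n$, and 0 otherwise. The label is the tag times an unknown parity of $a$. This problem satisfies Assumption 2, and Gaussian elimination places it in $\mathsf{PAC}$.

**Data Irrecoverability.** Here the location of the rare examples says nothing about the secret, and reuse does not help.

**Theorem 7.** Under Assumption 1, rare parity is not in $\mathsf{GD}_{\rm any}$.

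**Corollary 3.** Under Assumption 1, among problems satisfying Assumption 2,
$$\mathsf{GD}_1\subsetneq\mathsf{GD}_2=\mathsf{GD}_{\rm full}=\mathsf{GD}_{\rm any}\subsetneq\mathsf{PAC}.$$

## 4 Concluding Remarks

Our results use the worst-case rounding and the clipping of [1], and our models are built for the purpose. They make no claim about standard architectures. The learner in the separation is efficient. The simulations in Theorem 4 have polynomially many parameters and steps when $L=O(\log n)$, but their models need not be efficiently computable. They also use a polynomially finer precision under the same batch rule. It remains open whether two steps suffice for polynomial-time models, or without Assumption 2.

## References

[1] E. Abbe, P. Kamath, E. Malach, C. Sandon, N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021. arXiv:2108.04190.

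[2] E. Abbe, C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

[3] L. Arnaboldi, Y. Dandi, F. Krzakala, L. Pesce, L. Stephan. Repetita iuvant: Data repetition allows SGD to learn high-dimensional multi-index functions. arXiv, 2024.

[4] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.

[5] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[6] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

[7] Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová, F. Krzakala. The benefits of reusing batches for gradient descent in two-layer networks. *ICML*, 2024.

[8] I. Dinur, K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.

[9] V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.

[10] V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 1999.

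[11] N. Joshi, T. Misiakiewicz, N. Srebro. On the complexity of learning sparse functions with statistical and gradient queries. *NeurIPS*, 2024.

[12] J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inf. Theory*, 1972.

[13] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

[14] F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: Sample complexity separation in single-index learning. arXiv:2602.02431, 2026.

[15] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[16] J. D. Lee, K. Oko, T. Suzuki, D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. *NeurIPS*, 2024.

[17] Z. Li, J. Honorio. Regularized loss minimizers with local data perturbation: Consistency and data irrecoverability. arXiv, 2018.

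[18] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.

[19] S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.

[20] M. Sudan, L. Trevisan, S. Vadhan. Pseudorandom generators without the XOR lemma. *JCSS*, 2001.

## A Detailed Proofs

Facts F1–F4 are stated in Appendix B.

### A.1 Proof of Lemma 1

Every query is uniformly within $\rho$ of an average of $1/\rho$ sign-valued functions. It therefore suffices to answer sign-valued queries within $6\rho$.

Suppose that $f_{\mathbf w}(x)=-1$, so that the residual is $-(1+y)$. Let $\phi(x)\in\{\pm1\}$. A parameter with partial derivative $-\phi(x)$ has clipped loss gradient $\phi(x)$. One with partial derivative $-\phi(x)/2$ has clipped loss gradient $(1+y)\phi(x)/2$. For sign-valued $\Phi$, put $\phi_k(x)=\Phi(x,k)$. Then
$$\Phi=2\phi_0-2\cdot\tfrac{1+y}2\phi_0+2\cdot\tfrac{1+y}2\phi_1-\phi_1 .$$
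Four rounded coordinates thus give the batch mean of $\Phi$ within $7\cdot3\rho/4<6\rho$. After averaging and truncation, all answers lie in $\rho^2\mathbb Z\cap[-1,1]$.

Use $r$ parameters for the random bits, and a separate block, initialized to zero, for each step. Each block also has a clock coordinate whose clipped gradient at that step is 1. Use step size 1. Under (1), gradients equal to 0 or 1 are rounded exactly. Hence every iterate is a point $\mathbf w^\circ\in\rho\mathbb Z^p$ that records the random bits, the step number and all past answers.

Near each such point, define the model to be affine in $\mathbf w$. Its value is $-1$, its derivatives in the next block are those required by the next queries, and its other derivatives are zero. After step $T$, its value is the output predictor. Multiply each affine piece by a smooth bump that equals 1 near $\mathbf w^\circ$ and vanishes at $\ell_\infty$ distance $\rho/3$ or more. The supports are disjoint, so the sum is smooth. To evaluate it, round $\mathbf w$ to the lattice and run the algorithm on the recorded history. ∎

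### A.2 Proof of Lemma 2

The gain of a factor $L$ combines the blocking argument of [19] with the sketch of [6].

Let $J\ge\max\{b^2/\delta,2L\}$ be the least such power of two. Cubic polynomials over $\mathbb F_J$ give $J^4$ maps $(g,\sigma):[J]\to[L]\times\{\pm1\}$ whose values are uniform and 4-wise independent. Let the matrix $A$ have a row $(\xi_{g(i)}\sigma(i))_{i\in[J]}$ for each such map and each $\xi\in\{\pm1\}^L$. We claim that
$$\|e\|_2^2\le L+7\|Ae\|_\infty^2/L\qquad\text{for all }e\in[-2,2]^J.\tag{5}$$

Put $v=\|e\|_2^2/L$. We may assume $v\ge1$. For a random map, let $Y_k=\sum_{i:g(i)=k}\sigma(i)e_i$. Then $\mathbb EY_k^2=v$ and $\mathbb EY_k^4\le3v^2+4v\le7v^2$. Hölder's inequality gives $\mathbb E|Y_k|\ge\sqrt{v/7}$. Maximizing over $\xi$ gives $\|Ae\|_\infty\ge\mathbb E\sum_k|Y_k|\ge L\sqrt{v/7}$, which proves (5).

Hash $\mathcal Z$ into $J$ buckets by a random $\mathbb F_2$-linear map. With probability at least $1-\delta$ it is injective on $S$. Let $\operatorname{Enc}$ be the code of F3. For every row $a$ of $A$ and every code position $j$, query $z\mapsto a_{\operatorname{hash}(z)}\operatorname{Enc}(z)_j$.

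Define $u^j\in\{-1,0,1\}^J$ by $u_i^j=\operatorname{Enc}(z)_j$ if bucket $i$ holds $z\in S$, and $u_i^j=0$ if it is empty. The answers give $Au^j$ within $b\tau$. Linear programming finds $\hat u^j\in[-1,1]^J$ consistent with them. By (5),
$$\|\hat u^j-u^j\|_2^2\le R:=L+28b^2\tau^2/L .$$
Rounding $\hat u^j$ to integers therefore makes at most $4R$ errors.

Call a bucket bad if more than a fraction $c_0$ of its rounded entries are wrong. There are at most $4R/c_0$ bad buckets. Skip the buckets in which most entries are zero. In the others, replace zeros by ones and decode. Every good occupied bucket returns its example, and every good empty bucket is skipped. The resulting set has at most $4R/c_0$ missing and $4R/c_0$ spurious elements. Add or delete elements to reach size $b$. Then $|S\setminus\Lambda|\le8R/c_0$. ∎

### A.3 Proof of Theorem 3

**The perturbation.** For $z\in\Lambda$, put $u_P(z)=1-|\Lambda|P(z)\in[0,1]$ and $\bar u=\mathbb Eu_P$. The average of $u_P$ over $\Lambda$ is $\eta_P:=P(\Lambda^c)\le\eta$.

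Draw $Y_1,\dots,Y_m$ uniformly from $\Lambda$, independently of each other, of $P$ and of the initialization $\mathbf w_0$. Independently for each $i$, set $Z_i=Y_i$ with probability $1-u_P(Y_i)$, and otherwise draw $Z_i$ from $P(\cdot\mid\Lambda^c)$. Given $P$, the $Z_i$ are i.i.d. from $P$.

For a gradient coordinate $\Phi$ at a step with batch $I$, compute
$$a=\frac1b\sum_{i\in I}(1-\bar u(Y_i))\Phi(Y_i)+\langle\bar P,\Phi\mathbf 1_{\Lambda^c}\rangle .$$
For a fixed $\Phi$, this is unbiased for $\langle\bar P,\Phi\rangle$. Truncate $a$ to $[-1,1]$, round it to the nearest multiple of $\rho$, and use the result as the gradient. This run and its truncated output $h$ depend only on $(Y,\mathbf w_0)$, so they are independent of $P$.

**Validity.** Fix a step and a coordinate. Sums below are over $i\in I$. Let $\omega$ be the mean of $\Phi$ under $P(\cdot\mid\Lambda^c)$, or zero if $\eta_P=0$. Let $e_P=\bar u-u_P$. Then $\sum\Phi(Z_i)-ba=E_1+E_2+E_3+E_4$, where
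$$E_1=\sum\big(\Phi(Z_i)-\mathbb E[\Phi(Z_i)\mid P,Y,\mathbf w_0]\big),\qquad E_2=\omega\sum(u_P(Y_i)-\eta_P),$$
$$E_3=\sum e_P(Y_i)\Phi(Y_i),\qquad E_4=b\langle P-\bar P,\Phi\mathbf 1_{\Lambda^c}\rangle .$$
Condition (1) holds in this coordinate if every $|E_k|\le\Delta:=b\rho/16$.

A centered variable with $|X|\le2$ satisfies
$$\mathbb Ee^{\lambda X}\le1+\tfrac12\lambda^2e^{2\lambda}\,\mathbb EX^2.\tag{6}$$
Also, (2) gives $e^{-\lambda\Delta}=\gamma^8$ and $(1+4\eta\lambda^2e^{2\lambda})^b\le\gamma^{-2}$.

*The terms $E_1$, $E_2$ and $E_4$.* Given $(P,Y,\mathbf w_0)$, the summands of $E_1$ are independent with variances at most $4u_P(Y_i)$. By (6),
$$\mathbb Ee^{\pm\lambda E_1}\le\mathbb E\prod\big(1+2\lambda^2e^{2\lambda}u_P(Y_i)\big)\le\gamma^{-2}.$$
Hence $\Pr(|E_1|>\Delta)\le2\gamma^6$. The same bound holds for $E_2$, since $|\omega|\le1$ and, given $P$, the variables $u_P(Y_i)-\eta_P$ are independent and centered with variance at most $\eta$. Since $\Phi$ is independent of $P$, we have $\mathbb E|E_4|\le b\varepsilon$, so $\Pr(|E_4|>\Delta)\le\gamma/4$.

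*The term $E_3$.* Let $\nu$ range over probability laws with density at most $1/\gamma$ relative to the law of $P$. Put
$$e_\nu=\mathbb E_{P\sim\nu}e_P,\qquad\Xi(Y)=\sup_\nu\sum|e_\nu(Y_i)| .$$
Suppose $\Pr(|E_3|>\Delta\mid Y,\mathbf w_0)\ge2\gamma$. Then one of the events $\pm E_3>\Delta$ has conditional probability at least $\gamma$. Conditioning $P$ on it gives an admissible $\nu$, which shows that $\Xi(Y)>\Delta$. Therefore
$$\Pr(|E_3|>\Delta)\le2\gamma+\Pr(\Xi>\Delta).$$

On $\Lambda$ we have $e_P=|\Lambda|(P-\bar P)$. Taking $\Psi=\operatorname{sign}(e_\nu)\mathbf 1_\Lambda$ gives
$$\mathbb E|e_\nu(Y_i)|=\mathbb E_{P\sim\nu}\langle P-\bar P,\Psi\rangle\le\varepsilon/\gamma=\Delta/(4b).$$
Let $\xi_i$ be independent uniform signs. By F2, then Jensen's inequality and the density bound,
$$\mathbb Ee^{\lambda(\Xi-\Delta/4)}\le\mathbb E\sup_\nu e^{2\lambda\sum\xi_ie_\nu(Y_i)}\le\gamma^{-1}\,\mathbb Ee^{2\lambda\sum\xi_ie_P(Y_i)}\le\gamma^{-3}.$$
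The last step applies (6), given $P$, to $X=2\xi_ie_P(Y_i)$. Its variance is at most $8\eta$ because $e_P^2\le\bar u+u_P$. It follows that $\Pr(\Xi>\Delta)\le\gamma^{-3}\gamma^6=\gamma^3$.

The total failure probability for one coordinate is at most $4\gamma^6+\gamma/4+2\gamma+\gamma^3\le3\gamma$. A union bound over the $Tp$ coordinates completes the proof. ∎

### A.4 Proof of Theorem 4

We may assume $\alpha\le1/2$. By Lemma 1, it suffices to give query algorithms with tolerance $\tau=7\rho'$. Put $\varepsilon_0=\delta\varepsilon/4$. Choose $B_0$ larger than all the parameters of $\mathcal A$, and large enough that $\tau\le\varepsilon_0/32$, that $B\ge2m^3\kappa/\delta^2$, and that the concentration bounds in Part 1 hold.

Call a set $\Lambda$ of $B$ examples a *list for $S$* if $|S\setminus\Lambda|\le\eta B$. By (4), Lemma 2 recovers a list from a batch of distinct examples.

#### Part 1: The full-batch method

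For a sample $S$, let $e(S)$ be the error of $\mathcal A$ on $\widehat P_S$ with truncated outputs. Let $e_{\mathcal D}(S)$ be the same quantity with outputs evaluated by $\mathcal L_{\mathcal D}$.

Take $S\sim\mathcal D^B$. Sampling $m$ indices with replacement repeats one with probability at most $m^2/B$, so $\mathbb Ee_{\mathcal D}(S)\le\alpha+\delta$. Changing one entry of $S$ changes $e_{\mathcal D}$ by at most $m/B$. By McDiarmid's and Hoeffding's inequalities, the following hold together with probability at least $1-4\delta$:

- $S$ has distinct entries, and the first step returns a list $\Lambda$ for $S$.
- $e_{\mathcal D}(S)\le\alpha+2\delta$ and $\max_{h\in\mathcal H}|\mathcal L_S(h)-\mathcal L_{\mathcal D}(h)|\le\delta$.

Let $\mathcal V$ consist of all sets $S'$ of $B$ examples for which $\Lambda$ is a list and $e(S')\le\alpha+3\delta$. Then $S\in\mathcal V$. At each later step, let $P=\widehat P_{S'}$ with $S'$ uniform in the current $\mathcal V$. This $P$ satisfies (3).

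If $P$ is not $\varepsilon$-pinned, query a witness $\Psi$. Every answer $v\in[-1,1]$ satisfies $\mathbb E|\langle P,\Psi\rangle-v|>\varepsilon/2$. Remove the members of $\mathcal V$ whose value differs from $v$ by more than $\varepsilon/4$. This removes at least a fraction $\varepsilon/8$, and keeps $S$.

If $P$ is $\varepsilon$-pinned, Theorem 3 gives a fixed $h\in\mathcal H$ with $\mathbb E\mathcal L_P(h)\le\alpha+4\delta$. Query its loss. If the answer is at most $\alpha+6\delta$, output $h$, which has $\mathcal L_{\mathcal D}(h)\le\alpha+8\delta$. Otherwise remove all $S'$ with $\mathcal L_{S'}(h)\le\alpha+5\delta$. This keeps $S$ and, by Markov's inequality, removes at least a fraction $\delta$.

Since $\log|\mathcal V|\le B\kappa$, the method stops in $O(B\kappa/\varepsilon)$ steps. If it has not stopped by then, it outputs zero. The failure events add at most $2\delta$ to the error.

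#### Part 2: A game for the two-step method

We combine minimax with multiplicative weights, as Feldman [9] does for statistical queries. Our weights are on large samples rather than on single examples.

Let $M$ be the least multiple of 4 with $M\ge(64m^2B\kappa+\log(2|\mathcal H|))/\delta^2$. For $G\in\mathcal Z^M$, let $\widetilde{\mathcal L}_G$ be the empirical loss on its first $M/2$ entries. For a distribution $\pi$ on $\mathcal Z^M$, consider the following zero-sum game.

The learner chooses sign-valued functions $\sigma(G,\Lambda)$ and $\Psi(\Lambda,z)$. The opponent chooses $\mathcal D\in\mathcal P$, a map $f$ that assigns a list to each batch of distinct examples, and a pair $(\Lambda^\circ,z^\circ)$.

Draw $G\sim\mathcal D^M$. Independently draw $S\sim\mathcal D^B$ conditioned on having distinct entries, an event of probability at least $1/2$. Let $\Lambda=f(S)$, and let $Z$ be a uniform entry of $S$. With $\bar\sigma(\Lambda)=\mathbb E_{G'\sim\pi}\sigma(G',\Lambda)$, the learner receives
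$$\mathbb E[\sigma(G,\Lambda)\Psi(\Lambda,Z)]-\bar\sigma(\Lambda^\circ)\Psi(\Lambda^\circ,z^\circ).$$

**Claim.** Either some $h\in\mathcal H$ has $\mathbb E_{G\sim\pi}\widetilde{\mathcal L}_G(h)\le\alpha+5\delta$, or the learner has a mixed strategy that guarantees $\varepsilon_0$.

*Proof.* Suppose there is no such strategy. The learner has finitely many pure strategies. By minimax, some finite mixture of the opponent holds all of them below $\varepsilon_0$. Probabilities now refer to this mixture, so $(\mathcal D,f)$ is random.

By sign symmetry and bilinearity, the payoff has absolute value at most $\varepsilon_0$ for all $[-1,1]$-valued $\sigma$ and $\Psi$. Applying this to both $\sigma$ and $\bar\sigma$ gives
$$\big|\mathbb E[(\sigma(G,\Lambda)-\bar\sigma(\Lambda))\Psi(\Lambda,Z)]\big|\le2\varepsilon_0.\tag{7}$$

*Choosing a prefix.* We condition on a prefix of $G$ to remove correlations, as in [18] and in the work of Blanc and Valiant [4] on corrupted samples. Define the conditional entropies and mutual informations
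$$H_j=H(G_{j+1}\mid G_{\le j}),\qquad i_j=\mathbb I(G_{j+1};\Lambda\mid G_{\le j}).$$
By exchangeability, $H_j\in[0,\kappa]$ is nonincreasing. By the chain rule, $\sum_ji_j\le B\kappa$. Averaging over $M/2\le j<3M/4$ gives a $j$ with
$$i_j+H_j-H_{j+m}\le4(B+m)\kappa/M\le8B\kappa/M.\tag{8}$$
Put $U=G_{\le j}$, and let $P$ be the law of $Z$ given $(U,\Lambda)$. It is an average of distributions $\widehat P_S$ for which $\Lambda$ is a list, so it satisfies (3).

*Pinning.* Let $\bar P_\Lambda=\mathbb E[P\mid\Lambda]$. For each $\Lambda$, choose $\Psi_\Lambda$ to maximize $\mathbb E[|\langle P-\bar P_\Lambda,\Psi_\Lambda\rangle|\mid\Lambda]$ over $[-1,1]$-valued functions. Apply (7) with
$$\Psi(\Lambda,z)=\tfrac12\big(\Psi_\Lambda(z)-\langle\bar P_\Lambda,\Psi_\Lambda\rangle\big),\qquad\sigma=\operatorname{sign}\langle P-\bar P_\Lambda,\Psi_\Lambda\rangle .$$
The term with $\bar\sigma$ vanishes, so $\mathbb E|\langle P-\bar P_\Lambda,\Psi_\Lambda\rangle|\le4\varepsilon_0=\delta\varepsilon$. Hence, with probability at least $1-\delta$ over $\Lambda$, the distribution $P$ is $\varepsilon$-pinned given $\Lambda$.

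Apply Theorem 3 given each such $\Lambda$, and use a fixed predictor for the other lists. We obtain a pool $\widetilde S$ with law $P^m$ given $(U,\Lambda)$, an independent initialization, and a predictor $h$ that is independent of $U$ given $\Lambda$. With probability at least $1-2\delta$, $h$ is the truncated output of a valid run on $\widetilde S$.

*The pool is nearly genuine.* Let $S^*=(G_{j+1},\dots,G_{j+m})$, and let $D_U$ be the law of $G_{j+1}$ given $U$. We compare both $S^*$ and $\widetilde S$ with $D_U^m$.

The expected KL divergence from the law of $S^*$ given $U$ to $D_U^m$ is $mH_j-\sum_{k=0}^{m-1}H_{j+k}\le m(H_j-H_{j+m})$. By (8) and Pinsker's inequality, the expected total variation distance is at most $\sqrt{4mB\kappa/M}$.

For $k\le m$, draw $V\sim P^{k-1}$ independently of everything else given $(U,\Lambda)$. Then $(U,V,Z)$ has the law of $(U,\widetilde S_{<k},\widetilde S_k)$. Moreover,
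$$\mathbb E\,\mathbb{KL}\big(\operatorname{law}(S\mid\mathcal D,f,U,V)\,\|\,\mathcal D^B\big)\le\mathbb I(S;V\mid\mathcal D,f,U)+\log2\le m\kappa .$$
KL divergence to a product measure is at least the sum of the marginal divergences, and it is convex. So the expected divergence from the law of $Z$ given $(\mathcal D,f,U,V)$ to $\mathcal D$ is at most $m\kappa/B$. Under the same conditioning, $G_{j+1}$ has law $\mathcal D$. Thus $(U,V,Z)$ and $(U,V,G_{j+1})$ are within $\sqrt{m\kappa/(2B)}$ in total variation.

Data processing gives $\mathbb I(G_{j+1};V\mid U)\le i_j$. Hence the law of $G_{j+1}$ given $(U,V)$ is within $\sqrt{4B\kappa/M}$ of $D_U$ on average. Summing over $k$, the total variation distance between $(U,\widetilde S)$ and $(U,S^*)$ is at most
$$m\sqrt{\frac{m\kappa}{2B}}+m\sqrt{\frac{4B\kappa}M}+\sqrt{\frac{4mB\kappa}M}\le\delta .$$

*The loss.* The function $\widetilde{\mathcal L}_G$ depends only on $U$. By the choice of $M$, we have $\mathbb E\max_{\mathcal H}|\widetilde{\mathcal L}_G-\mathcal L_{\mathcal D}|\le\delta$. Given $\mathcal D$, the pool $S^*$ has law $\mathcal D^m$. So the largest value of $\widetilde{\mathcal L}_G$ over valid runs on $S^*$ has expectation at most $\alpha+\delta$.

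Replacing $S^*$ by $\widetilde S$ costs at most $\delta$, and invalid runs cost at most $2\delta$. Therefore $\mathbb E\widetilde{\mathcal L}_G(h)\le\alpha+4\delta$. Finally, apply (7) with $\Psi=1$ and $\sigma(G,\Lambda)=\sum_{h'}\Pr(h=h'\mid\Lambda)\widetilde{\mathcal L}_G(h')$. This gives
$$\min_{h'\in\mathcal H}\mathbb E_{G\sim\pi}\widetilde{\mathcal L}_G(h')\le\mathbb E\bar\sigma(\Lambda)\le\alpha+4\delta+2\varepsilon_0\le\alpha+5\delta,$$
which proves the claim.

#### Part 3: The two-step method

Now let $\mathcal D\in\mathcal P$ be the true distribution. Start with $\pi$ uniform. Each round uses $K$ fresh batches, where $K$ is chosen below. A round either outputs a predictor or finds $F:\mathcal Z^M\to[-1,1]$ with
$$\mathbb E_{\mathcal D^M}F-\mathbb E_\pi F\ge\varepsilon_0/2.\tag{9}$$
In the latter case, multiply $\pi$ by $e^{\varepsilon_0F/2}$ and normalize. By Hoeffding's lemma, this lowers $\mathbb{KL}(\mathcal D^M\|\pi)$ by at least $\varepsilon_0^2/8$. There are therefore at most $8M\kappa/\varepsilon_0^2$ updates. The method outputs zero if it exceeds this number.

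*First case of the claim.* Query the loss of $h$ on all $K$ batches, obtaining an estimate within $\delta$. If the estimate is at most $\alpha+7\delta$, output $h$. Otherwise $F(G)=\widetilde{\mathcal L}_G(h)$ satisfies (9).

*Second case.* By sampling and a union bound, there are $d=O((M+B)\kappa/\varepsilon_0^2)$ pure strategies whose average
$$\Gamma(G,\Lambda,z)=\frac1d\sum_{k=1}^d\sigma_k(G,\Lambda)\Psi_k(\Lambda,z)$$
is uniformly within $\varepsilon_0/8$ of the average under the mixed strategy. Fix them as a function of $\pi$. Define
$$X(S)=\min_{\Lambda\text{ a list for }S}\mathbb E_{G\sim\mathcal D^M}\langle\widehat P_S,\Gamma(G,\Lambda,\cdot)\rangle,\qquad c=\max_{\Lambda,z}\mathbb E_{G\sim\pi}\Gamma(G,\Lambda,z).$$
Playing against the minimizing map and the maximizing pair shows that $\mathbb EX(S)\ge c+3\varepsilon_0/4$, where $S$ is conditioned on having distinct entries.

On each batch, the first step recovers a list $\Lambda$. The second step queries the functions $\Psi_k(\Lambda,\cdot)$ and receives answers $v_k$. Call $(\Lambda,v)$ a *report*, and put $F_{\Lambda,v}(G)=\frac1d\sum_k\sigma_k(G,\Lambda)v_k$. For all valid answers,
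$$\mathbb E_{\mathcal D^M}F_{\Lambda,v}-\mathbb E_\pi F_{\Lambda,v}\ge X(S)-c-2\tau .$$
Suppose the mean of $X$ over the $K$ batches is within $\varepsilon_0/16$ of its expectation. Then the average of the $K$ functions has a gap of at least $5\varepsilon_0/8$. By sampling again, some multiset of $K_0=O(M\kappa/\varepsilon_0^2)$ reports has an average uniformly within $\varepsilon_0/16$ of the full average. Take that average as $F$. It satisfies (9).

*Choosing $K$.* Rounding may depend on future batches, so concentration must hold for every reachable $\pi$. Each update is described by an element of $\mathcal H$ or by $K_0$ reports, and there are at most $|\mathcal Z|^B(3/\rho'^2)^d$ reports. Thus the logarithm of the number of reachable $\pi$ is bounded by a polynomial that does not depend on $K$. By Hoeffding's inequality, a polynomial $K$ gives the required estimates for all reachable $\pi$, all $h\in\mathcal H$ and all rounds, except with probability $2\delta$.

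Finally, choose the bound on atoms and the failure parameter of Lemma 2 so that, except with probability $2\delta$, every batch has distinct entries and yields a list. Outside these events the output has loss at most $\alpha+8\delta$. The error is therefore at most $\alpha+10\delta$. ∎

### A.5 Proof of Corollary 1

Take a problem in $\mathsf{GD}_{\rm any}$ and a target error $\alpha\le1$. Let $\mathcal A$ have error $\alpha/2$, and set $\delta=\alpha/20$. We have $\log(1/\gamma)=O(\log n)$ and $b\rho\ge(1+\eta_n/\rho)\log n$. Hence $\lambda=O(\min\{1,\rho/\eta_n\})$, and (2) gives
$$\eta=\Omega(\eta_n).\tag{10}$$
Choose an inverse polynomial $\rho'\le\min\{1/B_0,\eta_n/n\}$, and put $B=b(n,\rho')$. Then $B\ge B_0$, $B\ge n/\eta_n$ and $B\rho'^2\le3\eta_n\log n$. So (4) holds for some $L=O(\log n)$. Assumption 2 supplies the bound on atoms, and Theorem 4 gives both methods with polynomial resources. The reverse inclusions hold by definition. ∎

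### A.6 Proof of Theorem 5

We give a polynomial-time query algorithm with tolerance $\tau=7\rho$, and apply Lemma 1. Except with probability $b^22^{-\ell}+Ne^{-\beta b/(8N)}=n^{-\omega(1)}$, the first batch $S$ has distinct values of $a$ and contains at least $\beta b/(2N)$ examples from every region.

**Step 1.** Apply Lemma 2 with failure probability $\alpha$ and a sufficiently large $L=O(\log n)$. Since $b\rho^2=O(\beta\log n)$ and $\beta b=\omega(\log n)$, we obtain $|S\setminus\Lambda|\le\beta b/16$. For every two elements of $\Lambda$ with $a\ne a'$, record the slope $(c-c')/(a-a')$ as a candidate. If $S\cap\Lambda$ contains two examples from marked regions, then $s$ is a candidate.

**Step 2.** On the same batch, query for each region the indicator of its intersection with $\Lambda$. Flag the region if the answer is at most $2\tau$. If $S\cap\Lambda$ contains at most one example from marked regions, then every marked region is flagged, because $1/b\le\tau$.

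A flagged region contains at most $3\tau b\le\beta b/(4N)$ elements of $S\cap\Lambda$. It therefore contains at least $\beta b/(4N)$ elements of $S\setminus\Lambda$. Hence at most $N/4$ regions are flagged.

Let $F_i$ be the set of pairs $(u,v)$ such that $(i,u,v)$ is flagged. At least $Q/2$ indices $i$ have $|F_i|\le Qq/2$. For each of them, compute
$$C_i=\{w\in\mathbb F_Q:(u,\operatorname{pr}(uw))\in F_i\text{ for all }u\}.$$
We claim that $|C_i|\le q$. If $C_i$ is nonempty, draw $u\in\mathbb F_Q$ and $w\in C_i$ uniformly. The collision probability of $(u,\operatorname{pr}(uw))$ is at most $Q^{-1}(1/|C_i|+1/q)$. It is also at least $1/|F_i|\ge2/(Qq)$, which proves the claim.

Apply F4 to the at most $Qq$ points $(i,w)$ with $w\in C_i$. Since $Q/2>\sqrt{q\cdot Qq}$, it finds all polynomials of degree less than $q$ through $Q/2$ of them. Add these to the candidates. If every marked region is flagged, then $s(i)\in C_i$ for every retained $i$. So in both cases $s$ is a candidate.

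**Step 3.** For each candidate, query the fraction of the batch that lies in the target and is mislabeled by the candidate's parity. This fraction is zero for $s$, and has expectation $\mu/2$ for every other element of $\mathbb F_{2^\ell}$. Except with probability $2^\ell e^{-\mu b/16}=n^{-\omega(1)}$, it is at least $\mu/4>2\tau$ for all other elements simultaneously. This holds for the old batch as well as for a fresh one. The smallest answer identifies $s$, which gives a predictor with zero loss. The error is at most $(\alpha+n^{-\omega(1)})/2\le\alpha$. ∎

### A.7 Proof of Theorem 6

Let $\mathcal D_0$ have the same tags as $\mathcal D_\theta$, with $(a,c)$ always uniform, a uniform label on the target, and label zero elsewhere. The total variation distance between $\mathcal D_\theta$ and $\mathcal D_0$ is at most $2\mu$. For uniform $\theta$ and any fixed $\Phi:\mathcal Z\to[-1,1]$, we claim that
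$$\mathbb E_\theta|\langle\mathcal D_\theta-\mathcal D_0,\Phi\rangle|\le2^{-\ell/2}.\tag{11}$$

On the target, the difference of conditional means is the Fourier coefficient at $s$ of a function bounded by 1. Its mean square is at most $2^{-\ell}$ by Parseval's identity. In a fixed region, the difference is either zero or $\mathbb E_a\Phi(a,sa+s_0)-\mathbb E_{a,c}\Phi(a,c)$, with the tag and label suppressed. The latter has mean square at most $2^{-\ell}$, because the values $sa+s_0$ are uniform and pairwise independent. Averaging over tags proves (11).

Draw a pool $Y_i\sim\mathcal D_0$ independently of $\theta$. Given $\theta$, couple each $Y_i$ independently with $Z_i\sim\mathcal D_\theta$ so that $\Pr(Z_i\ne Y_i)\le2\mu$. Run the method on the $Y_i$ with nearest rounding. This run is independent of $\theta$.

Fix a gradient coordinate $\Phi$ at one step. It is independent of $\theta$, so by (11) its bias $|\langle\mathcal D_\theta-\mathcal D_0,\Phi\rangle|$ exceeds $\rho/8$ with probability at most $8\cdot2^{-\ell/2}/\rho$.

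Since the schedule is one-pass, the differences $\Phi(Z_i)-\Phi(Y_i)$ in the current batch are i.i.d. given $\theta$ and the past. They have variance at most $8\mu$, and are bounded by 4 after centering. By F1, their average deviates from its mean by more than $\rho/8$ with probability at most
$$2\exp\Big(-\frac{b\rho}{64}\log\Big(1+\frac\rho{16\mu}\Big)\Big).$$
If neither event occurs for any of the $Tp$ coordinates, the run is valid for the pool $(Z_i)$.

For $a\ne0$, the target label is uniform over the choice of $s$. So the truncated output, which is independent of $\theta$, has expected loss at least $\mu(1-2^{-\ell})/8\ge\mu/9$. Invalid runs contribute at most half their probability to this expectation. Subtracting that contribution and choosing the worst $\theta$ proves the theorem. ∎

### A.8 Proof of Corollary 2

Let $b\rho^2\le c_1\log n$ with $c_1\ge1$ constant, and put $\beta=b\rho^2/(2c_1\log n)$. Let $q$ be the largest power of two with $q\le\sqrt n$ and $84\cdot64q^5\rho\le\beta$. It has the stated order, and $q=\Omega((\log n)^{6/5})$. Theorem 5 applies.

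We have $\mu\ge10\rho$. Since $\log(1+x)\ge x/2$ on $[0,1]$, the exponent in Theorem 6 is at least
$$\frac{b\rho^2}{2048\mu}=\frac{c_1q\log n}{1024}.$$
Also $\ell/2\ge q\log_2q$, while $1/(\rho\mu)=2^{o(q)}$. For $Tp\le2^q$, the subtracted term in Theorem 6 is therefore $o(\mu)$. ∎

### A.9 Proof of Theorem 7

Put $\mu=\eta_n/n$ and $\delta=\mu/100$. Let $P$ be the distribution given by a uniformly random parity, and let $\Lambda$ be the set of all examples with tag 0 and label 0. By Parseval's identity, $P$ is $2^{-(n-1)/2}$-pinned. For any method with polynomial resources, (10) shows that (3) holds for large $n$.

Theorem 3 gives a predictor that is independent of the parity and is a valid output with probability at least $1-\delta$. As in A.7, its expected loss is at least $\mu/9$. Some parity therefore has error at least $\mu/9-\delta\ge\mu/10$. ∎

### A.10 Proof of Corollary 3

The inclusions and equalities follow from Definition 2 and Corollary 1. Theorem 7 shows that the last inclusion is strict.

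For the first inclusion, take marked regions with $\beta=\eta_n/2$ and $q$ the largest power of two at most $\sqrt n$. For an inverse polynomial $\rho\le\beta/(84N)$, Assumption 1 gives $b\rho=\omega(\log n)$ and $b\rho^2\le6\beta\log n$. By Theorem 5, the problem is in $\mathsf{GD}_2$.

Now consider a one-pass method with any inverse polynomial $\rho$, and put $u=\rho/\eta_n$. Then
$$b\rho\log\Big(1+\frac\rho{16\mu}\Big)\ge(\log n)\Big(1+\frac1u\Big)\log\Big(1+\frac{qu}8\Big)\ge(\log n)\log\Big(1+\frac q8\Big).$$
The last step uses monotonicity for $u\ge1$ and concavity for $u<1$. The right side is $\omega(\log n)$. By Theorem 6, every one-pass method with polynomial resources has worst-case error at least $\mu/10$ for large $n$. The problem is therefore not in $\mathsf{GD}_1$. ∎

## B Results Used from the Literature

**F1 (Bennett's inequality [5]).** If $X_i$ are independent and centered, with $|X_i|\le a$ and $\sum_i\mathbb EX_i^2\le v$, then
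$$\Pr\Big(\Big|\sum_iX_i\Big|>t\Big)\le2\exp\Big(-\frac t{2a}\log\Big(1+\frac{at}v\Big)\Big).$$

**F2 (Symmetrization and contraction [15, Theorem 4.12 and its proof]).** Let $Y_i$ be i.i.d. on a finite set, let $\xi_i$ be independent uniform signs, and let $\mathcal F$ be a bounded class of real functions. For $\lambda>0$,
$$\mathbb Ee^{\lambda\sup_{f\in\mathcal F}\sum_i(|f(Y_i)|-\mathbb E|f(Y_i)|)}\le\mathbb Ee^{2\lambda\sup_f\sum_i\xi_i|f(Y_i)|}\le\mathbb Ee^{2\lambda\sup_f\sum_i\xi_if(Y_i)}.$$

**F3 (Good codes [12]).** For an absolute constant $c_0\in(0,1/2)$, there is a polynomial-time encoding $\operatorname{Enc}:\mathcal Z\to\{\pm1\}^{O(n)}$ that can be decoded in polynomial time from a fraction $c_0$ of errors.

**F4 (Polynomial reconstruction [10]).** Given at most $R$ distinct points of $\mathbb F_Q^2$ and $t>\sqrt{kR}$, all polynomials of degree at most $k$ through at least $t$ of the points can be listed in time $\operatorname{poly}(R,Q)$.
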